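# Identification and Minimax Estimation of the Buffer Distance in a Functional Linear Cox Model with a Mismeasured Stationary Gaussian Exposure and No Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The buffer distance of an environmental exposure is the radius around a residence beyond which the exposure does not affect health. Its estimators treat the exposure map as exact, although an arbitrarily small error in the map can make the apparent buffer distance infinite. We study the functional linear Cox model with an error-prone map and no validation data, replicates or instruments. The true and recorded maps are jointly stationary Gaussian fields, independent across subjects, with unknown spectra and a positive cross-spectrum. Censoring is independent of exposure given the covariates.

Suppose that rings of all radii are recorded and that the magnitude of the effect per unit area is concave and nonincreasing within the buffer. We prove that the buffer distance and the shape of the coefficient function are then identified and can be estimated consistently. Under classical additive error the size of the effect is identified too. For coefficient functions with a power-type edge and a smoother interior, and for polynomially decaying spectra, we determine the minimax rate for the buffer distance in both the sample size and the largest recorded radius, once that radius exceeds a constant. Rings far outside the buffer improve this rate polynomially. We also show that identification can fail without a restriction on the coefficient function, or without distant rings.

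*Keywords: Functional linear Cox regression model; buffer distance; measurement error; Hankel transform; maximum score; minimax rate.*

## 1 Introduction

Studies of neighborhood and health summarize an exposure map over a disc around each residence. The appropriate radius is rarely known (Kwan 2012). Lee et al. (2024) proposed to learn it from survival data. They enter the average exposure on the ring of radius $s$ into a Cox model with a coefficient $\beta(s)$, and estimate the radius beyond which $\beta$ vanishes. The map is a second source of uncertainty, since it is usually a satellite index or a model prediction (Spiegelman 2010). Distant rings help to predict the true exposure near the home, so they acquire nonzero coefficients even when they have no effect.

Existing methods for the buffer distance take the exposure as given. They include distributed lag models (Baek et al. 2016), truncated functional regression (Hall and Hooker 2016; Guan et al. 2020) and Bayesian radius models (Comess et al. 2025). Corrections for measurement error in the Cox model generally need outside information (Prentice 1982). For buffer exposures, Ge et al. (2024) obtain it from an external validation study. Methods without such data restrict the error instead. Chakraborty and Panaretos (2017) separate an analytic signal from an error with banded covariance, and Schennach and Starck (2025) use neighboring sites as repeated measurements of a scalar exposure. We allow the error to have the same range and smoothness as the exposure, with both Gaussian. In ordinary linear regression, the Gaussian case is the standard example of nonidentification (Reiersøl 1950).

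We show that a finite buffer can itself supply the missing information. Under stationarity, measurement error multiplies the Hankel transform of $\beta$ by an unknown function. When that function is positive, the sign changes of the transform survive. For stationary Gaussian maps this leads to three results.

1. With rings of all radii, the sign changes determine the buffer distance if the decay profile is concave or has a regular edge. For concave profiles they determine $\beta$ up to a positive factor. Under classical error the survival times determine that factor as well.
2. For regular edges and polynomially decaying spectra, the minimax error for the buffer distance is of order
$$(nR_n^{q-3})^{-1/q},\qquad R_n=\min\{R,\;n^{m/(3m+q)}\}.$$
Here $R$ is the largest recorded radius, assumed to exceed a constant, $m$ measures interior smoothness, and $q>3$ measures ill-posedness. The spectra need not be continuous, and there is no logarithmic gap between the bounds.
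3. The buffer distance is not identified among bounded nonincreasing coefficient functions. For any finite $R$, it is not identified even among uniform buffers unless the spectra are restricted.

Several ideas come from earlier work. Anderson and Deistler (1984) used the phase of a cross-spectrum to study rational transfer functions with errors in the variables. Spectral zeros have long been used to find the radius of a parametric image blur (Gennery 1973; Cannon 1976). Our estimator is a frequency-domain version of Manski's (1975) maximum score method, with the cube-root behavior described by Kim and Pollard (1990). The closest rate result is that of Goldenshluger et al. (2006), who locate a jump observed through a *known* convolution. In our notation their rate is $n^{-(m+1)/(2m+q)}$, for a related smoothness class. To our knowledge, neither identification nor rates have been established for a buffer distance under an unknown error law.

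Section 2 gives a motivating example. Section 3 contains the model, the estimators and the theorems. Section 4 applies them to specific coefficient functions, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow the discussion.

## 2 Motivating Example

Lee et al. (2024) related depression in the Nurses' Health Study to a satellite vegetation index recorded out to 2100 m, and selected a buffer of 510 m. Such an index is a proxy for the greenness that matters to a resident.

To see what a proxy can do, let the true field be Gaussian with planar spectral density $(1+|\omega|^2)^{-3}$. Add an independent Gaussian error with spectral density $\varepsilon(1+|\omega|^2)^{-2}$. The conditional mean of the true field given the recorded field is a convolution, whose kernel has Fourier transform
$$(1+\varepsilon+\varepsilon|\omega|^2)^{-1}.$$
This kernel is a mixture of Gaussian kernels and is positive everywhere. If $\beta$ is nonnegative and not zero, the conditional mean of the log relative risk therefore puts positive weight on every ring of the recorded map. For every $\varepsilon>0$, the null region that domain selection seeks has disappeared.

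## 3 Methods

### 3.1 Functional linear Cox regression model with a mismeasured map

Place the residence at the origin. Let $X(s)$ and $W(s)$ be the averages of the true and recorded fields over the circle of radius $s$. Let $Z$ be a $p$-vector of covariates that includes the constant 1. The event time $\tilde T$ has hazard
$$\lambda(t)=\lambda_0(t)\exp\Big\{\int_0^1X(s)\beta(s)\,ds+\theta^TZ\Big\},\tag{1}$$
where $\beta\in L^1[0,1]$ is not zero. The buffer distance $\delta$ is the right endpoint of the support of $\beta$.

With censoring time $T^c$, put $T=\min(\tilde T,T^c)$ and $\Delta=I(\tilde T\le T^c)$. We observe $n$ independent copies of
$$\big(T,\ \Delta,\ Z,\ \{W(s):0\le s\le R\}\big),\qquad 1\le R\le\infty .$$
The true exposure is never observed.

Write $X^\circ=X-E(X\mid Z)$ and $W^\circ=W-E(W\mid Z)$. The circular average of a plane wave is a Bessel function $J_0$. For jointly stationary fields with spectral densities, it follows that
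$$\operatorname{Cov}\{X^\circ(s),W^\circ(t)\}=\int_0^\infty J_0(\omega s)J_0(\omega t)\,g(\omega)\,\omega\,d\omega ,\tag{2}$$
where $g$ is the cross-spectral density integrated over directions. The same formula with spectra $f_X$ and $f_W$ gives the covariances of $X^\circ$ and $W^\circ$. Isotropy is not required.

We call the error *classical* if it is additive and independent of the true field. Then $g=f_X\le f_W$, and any such pair of spectra in $L^1(\omega\,d\omega)$ can occur.

Define the Hankel transform
$$B(\omega)=\int_0^1\beta(s)J_0(\omega s)\,ds .$$
Let $\Lambda$ be the subject's cumulative hazard (1) evaluated at $T^c$, and let $\kappa=E(\Lambda e^{-\Lambda})$. Under assumptions (A1)–(A3) below, $\kappa>0$ and
$$E\{\Delta W^\circ(s)\}=\int_0^\infty J_0(\omega s)H(\omega)\,\omega\,d\omega,\qquad H=\kappa Bg .\tag{3}$$
Thus $H$ is estimable and has the same sign as $B$.

### 3.2 Shape and smoothness of $\beta(s)$

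A ring has length proportional to $s$, so the effect per unit area is proportional to $\beta(s)/s$. We consider two classes.

*Concave profiles.* The class $\mathcal C$ consists of the functions $\beta(s)=\pm sK(s)$, where $K$ is positive, nonincreasing and concave on $[0,\delta)$ and zero afterwards. A jump at $\delta$ is allowed, and no further smoothness is required. The usual uniform buffer belongs to $\mathcal C$, as do linear and quadratic decay.

*Regular edges.* For $\nu\ge0$ define the truncated powers
$$\phi_{\nu,t}(s)=\frac{s\,\{(t^2-s^2)/2\}^{\nu}}{\Gamma(\nu+1)}\,I(s<t).$$
For $\alpha\ge0$, $m>0$ and $L>1$, the class $\mathcal E(\alpha,m,L)$ consists of the functions
$$\beta=\sum_{0\le j<m}c_j\,\phi_{\alpha+j,\delta}+\int_{(0,\delta]}\phi_{\alpha+m,t}\,\mu(dt),\tag{4}$$
where $\mu$ is a signed measure and
$$L^{-1}\le\delta\le1,\qquad |c_0|\ge L^{-1},\qquad |c_j|\le L,\qquad \int t^{\alpha+m+1/2}\,|\mu|(dt)\le L .$$
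Such a function behaves like a multiple of $(\delta-s)^\alpha$ at the edge and is $m$ orders smoother elsewhere. It may change sign or vanish on interior intervals.

Write $\mathcal E$ for the union of these classes. By Taylor's formula in $s^2$, it contains every function $s(\delta^2-s^2)^\alpha k(s^2)I(s<\delta)$ with $k$ smooth and $k(\delta^2)\neq0$. For such a function $m$ can be taken arbitrarily large.

### 3.3 Computational algorithm

Fix a function $\chi$ such that $\chi(|x|)$ is smooth on $\mathbb R^2$, vanishes for $|x|\ge1$, and is the characteristic function of a random vector $\xi$. A normalized self-convolution of a smooth radial bump will do.

Let $e_1,\dots,e_n$ be the least squares residuals from regressing $\Delta_i$ on $Z_i$. For finite $R$, estimate $H$ by
$$\hat H(\omega)=\frac1n\sum_{i=1}^ne_iU_i(\omega),\qquad U_i(\omega)=\int_0^R\chi(s/R)J_0(\omega s)W_i(s)\,s\,ds .$$

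For concave profiles, fix a lower bound $\delta_->0$ on the buffer distance. Let $\mathcal C_1$ be the set of members of $\mathcal C$ with $\delta\ge\delta_-$ and $|\int\beta|=1$. Define $\hat\beta$ as a maximizer over $\mathcal C_1$ of
$$\int_0^\infty\operatorname{sgn}\{B(\omega)\}\,\hat H(\omega)\,e^{-\omega}\omega\,d\omega .\tag{5}$$

For regular edges we fit only the phase of $B$. Put $\ell=\lceil m\rceil$. Let $\vartheta=(d,t_0,\dots,t_{\ell-1})$, with $d\in[L^{-1},1]$, $t_0\in\mathbb R/2\pi\mathbb Z$ and $|t_j|\le1$ for $j\ge1$. On a frequency band $[N,2N]$ define
$$\varphi_\vartheta(\omega)=d\omega+\sum_{j=0}^{\ell-1}t_j(N/\omega)^j,\qquad \hat Q_N(\vartheta)=\int_N^{2N}\operatorname{sgn}\{\cos\varphi_\vartheta(\omega)\}\,\hat H(\omega)\,\omega\,d\omega .$$
With $N_k=2^kN_0$ for $k=0,\dots,k^*$, the algorithm is as follows.

**Step 1.** Set $I_0=[L^{-1},1]$ and $k=0$.

**Step 2.** Maximize $\hat Q_{N_k}(\vartheta)$ subject to $d\in I_k$. Call the first coordinate of the maximizer $\hat d_k$.

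**Step 3.** If $k=k^*$, return $\hat\delta=\hat d_k$. Otherwise set $I_{k+1}=I_0\cap[\hat d_k-N_k^{-1},\hat d_k+N_k^{-1}]$, increase $k$ by one and go to Step 2.

All maximizations are global, and ties are broken measurably.

### 3.4 Assumptions and asymptotic results

We use the following assumptions.

**(A1)** $E\{X(s)\mid Z\}$ and $E\{W(s)\mid Z\}$ are linear in $Z$, with bounded measurable coefficient functions. The pair $(X^\circ,W^\circ)$ is independent of $Z$. It consists of the ring averages of two jointly Gaussian, jointly stationary fields with spectral densities.

**(A2)** $g>0$ almost everywhere.

**(A3)** Equation (1) is the hazard given $(X,W,Z)$. Given $Z$, the censoring time is independent of $(\tilde T,X,W)$. For some finite $\tau$, we have $T^c\le\tau$, $P(T^c=\tau\mid Z)>0$ and $0<\int_0^\tau\lambda_0<\infty$.

If $f_X>0$, then (A2) holds for every classical error. It continues to hold if the map is also blurred by a filter with positive Fourier transform, such as a Gaussian filter.

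A quantity is *identified* if it agrees in any two models that satisfy the stated conditions and give the same law to the data. The spectra, the mean functions, $\lambda_0$, $\theta$ and the censoring law are all unknown. Let $z_1<z_2<\cdots$ be the points of $(0,\infty)$ at which $H$ changes sign, ignoring null sets. Let $j_1<j_2<\cdots$ be the positive zeros of $J_1$.

**Theorem 1 (Identification).** *Assume (A1)–(A3) and $R=\infty$. Then $H$ is identified, and the following hold.*

*(a) Over $\beta\in\mathcal C\cup\mathcal E$, the buffer distance is identified:*
$$\delta=\lim_{k\to\infty}\pi k/z_k .$$
*Moreover, $B(\omega)=P(\omega^2)\prod_k(1-\omega^2/z_k^2)$ for some polynomial $P$.*

*(b) For $\beta\in\mathcal C$, the polynomial is constant and $j_k\le\delta z_k<j_{k+1}$ for every $k$. Hence $\beta$ is identified over $\mathcal C$ up to a positive factor.*

*(c) Over $\beta\in\mathcal C$ and classical errors, $\beta$ itself is identified. So are the cumulative effect $\int\beta$, the exposure spectrum $f_X$ and the error spectrum $f_W-f_X$.*

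Parts (a) and (b) use the data only through (3). They therefore remain true if an independent centered error of any law, stationary or not, is added to $W$.

**Theorem 2 (Limits of identification).** *Let $a>2$, and suppose that one of the following holds.*

*(a) $R=\infty$, and $\beta_0,\beta_1$ are nonzero, nonnegative, bounded and nonincreasing.*

*(b) $R<\infty$, and $\beta_0,\beta_1\in\mathcal E(\alpha,m,L)$ have different buffer distances.*

*Then, for some $\sigma>0$, two classical-error models with coefficient functions $\sigma\beta_0$ and $\beta_1$ give the same law to the data. Both satisfy (A1)–(A3), and all their spectra lie between positive multiples of $(1+\omega)^{-a}$.*

**Theorem 3 (Consistency).** *Assume (A1)–(A3), $\beta\in\mathcal C$ and $\delta\ge\delta_-$. Let $R\to\infty$ with $R^4/n\to0$. Then $\hat\beta$ converges in probability in $L^1$ to $\beta/|\int\beta|$, and its buffer distance converges in probability to $\delta$.*

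For rates we need quantitative conditions.

**(A4)** $\beta\in\mathcal E(\alpha,m,L)$ and $\kappa\ge L^{-1}$.

**(A5)** For given $a\ge b>2$,
$$L^{-1}(1+\omega)^{-a}\le g(\omega)\le L(1+\omega)^{-a},\qquad f_W(\omega)\le L(1+\omega)^{-b}.$$

The spectra need only be measurable, and $b<a$ allows an error that is rougher than the exposure. Let $\mathcal P$ be the set of models satisfying (A1)–(A5), and put
$$q=2\alpha+2a-b+1>3,\qquad R_n=\min\{R,\;n^{m/(3m+q)}\}.$$

**Theorem 4 (Minimax rate).** *There are constants $N_0,R_0,C$ and $c>0$, depending only on $(\alpha,m,a,b,L,p)$, with the following properties.*

*(a) If $R_0\le R<\infty$ and $N=2^{k^*}N_0\le n^{1/q}$, then*
$$\sup_{\mathcal P}E|\hat\delta-\delta|\le\frac CN\Big\{N^{-m}+R^{-1}+(N^q/n)^{1/3}\Big\}.\tag{6}$$

*(b) Suppose $L$ exceeds a constant depending only on $\alpha$ and $a$. For all large $n$, uniformly in $R_0\le R\le\infty$,*
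$$c\,(nR_n^{q-3})^{-1/q}\ \le\ \inf_{\tilde\delta}\,\sup_{\mathcal P}E|\tilde\delta-\delta|\ \le\ C\,(nR_n^{q-3})^{-1/q},$$
*where the infimum is over all estimators. The lower bound holds already for classical errors, with $\lambda_0$, $\theta$ and $f_W$ known.*

The rate is $n^{-1/q}$ for fixed $R\ge R_0$. It improves as $R$ grows, until it reaches $n^{-(m+1)/(3m+q)}$.

The following intuition explains both features. Moving a zero of $B$ by a small amount $y$ can be offset by changing $g$, except on an interval of length about $y$. The signal on that interval is also of order $y$, so the information is of order $y^3$. In addition, rings out to radius $R$ cannot resolve a movement much smaller than $1/R$.

### 3.5 Choice of tuning parameters

The optimal rate is attained by using the rings up to $R_n$ and taking the largest $N=2^{k^*}N_0$ not exceeding $(n/R_n^3)^{1/q}$. Since $(n/R_n^3)^{m/q}\ge R_n$, each term in braces in (6) is then $O(R_n^{-1})$. This gives the upper bound in Theorem 4(b).

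This choice uses $m$ and $q$, but no other knowledge of the spectra is needed for the growth of $N$. By (6), a choice such as $N\asymp\log n$ is consistent whatever the value of $q$, provided $N_0$ and $R$ are large enough for the class.

## 4 Examples

We give analytic examples in place of simulations. For rates, take $a=b=3$. This covers an exposure and an independent error that both have exponential covariances.

*Uniform buffer.* Here $\beta(s)\propto sI(s<\delta)$, which is the model behind a regression on one disc average. It lies in $\mathcal C$, and $\delta=j_1/z_1$. It also has a regular edge with $\alpha=0$, so $q=4$. The minimax rate over the corresponding class is $(nR_n)^{-1/4}$.

*Scenario II of Lee et al. (2024).* The function $2\sin(2\pi s)I(s<1/2)$ has a regular edge with $\alpha=1$, for every $m$. Its buffer distance is identified within $\mathcal E$ when $R=\infty$. The minimax rate over the corresponding class is $(nR_n^3)^{-1/6}$.

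*Scenario III of Lee et al. (2024).* The function $2\cos(\pi s)I(s<1/2)$ falls under Theorem 2(a). For suitable spectra it cannot be distinguished from a multiple of any given dilate supported in $[0,1]$. Its effect per unit area grows like $1/s$ at the residence, and this singularity hides the oscillation that the edge contributes to $B$.

## 5 Discussion

For stationary Gaussian maps and concave decay, an error-prone map observed at all radii determines the buffer distance and the shape of the effect. For regular edges, Theorem 4 gives the value of each additional ring. These findings favor extracting exposures well beyond the largest plausible buffer.

The assumptions are substantial. Gaussianity and stationarity give (3), and censoring may depend on exposure only through $Z$. We treat radii as continuous and subjects as independent. The second of these is an idealization when large neighborhoods overlap. The constant $R_0$ is not explicit, and the optimal tuning is not adaptive.

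Theorem 1(c) attributes all unexplained heterogeneity in the hazard to measurement error, and we prove no rate for the effect size. A validation study remains the safer basis for that quantity.

## Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may change from line to line. In S5 and S6 they depend only on the parameters of $\mathcal P$. We write $|A|$ for the Lebesgue measure of a set $A$, and $\eta=\int\beta X^\circ$. By (A1), the linear predictor in (1) is $\eta+\tilde\theta^TZ$ for some $\tilde\theta$.

### S1 Preliminaries

We use the following facts about Bessel functions of order $\nu\ge0$ (Watson 1944).

**(B1)** The Hankel transform of $\phi_{\nu,t}$ is $\Phi_{\nu,t}(\omega)=(t/\omega)^{\nu+1}J_{\nu+1}(t\omega)$. Its derivative is $-t(t/\omega)^{\nu+1}J_{\nu+2}(t\omega)$.

**(B2)** For $\operatorname{Re}z\ge0$, we have $|J_\nu(z)|\le C|z|^{-1/2}e^{|\operatorname{Im}z|}$. As $|z|\to\infty$ in this half-plane,
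$$J_\nu(z)=(2/\pi z)^{1/2}\{\cos(z-\nu\pi/2-\pi/4)+O(e^{|\operatorname{Im}z|}/|z|)\}.$$
On the positive axis, $x^{1/2}J_\nu(x)$ has a full asymptotic expansion $\operatorname{Re}(e^{ix}\sum_ja_jx^{-j})$, which may be differentiated. The nonzero zeros of $J_\nu$ are real and simple, and $j_k=\pi(k+1/4)+O(1/k)$.

**(B3)** The function $\mathcal I(x)=\int_0^xJ_0$ tends to 1 and satisfies $0<\mathcal I(x)<1.5$ for $x>0$. The bounds hold because the areas of successive arches of $J_0$ decrease (Cooke 1937), and the first is $1.470\ldots$.

*Proof of (3).* Given $(X,W,Z,T^c)$, the probability that $\Delta=1$ is $1-e^{-\Lambda}$. Its derivative in $\eta$ is $\Lambda e^{-\Lambda}$. The centered Gaussian pair $(\eta,W^\circ(s))$ is independent of $(Z,T^c)$. Gaussian integration by parts, as in Brillinger (1982), gives
$$E\{\Delta W^\circ(s)\}=\kappa\operatorname{Cov}\{\eta,W^\circ(s)\}.$$
Now apply (2). Assumption (A3) gives $\kappa>0$. ∎

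### S2 Proof of Theorem 1

The next lemma follows the approach of Pólya (1918), who located zeros by alternation at the zeros of a comparison function. Cho et al. (2023) develop that approach for Hankel transforms. The comparison of areas follows Makai (1952).

**Lemma 1.** *If $\beta\in\mathcal C$, all zeros of $B$ are real and simple. The $k$th positive zero lies in $[j_k/\delta,\,j_{k+1}/\delta)$.*

*Proof.* By scaling, take $\delta=1$ and $\beta=sK$. Define a nonnegative measure on $[0,1)$ by $\mu[0,s]=-K'(s+)$. Then
$$K(s)=K(1-)+\int\{(1-s)-(t-s)_+\}\,\mu(dt),\qquad 0\le s<1.$$
With $M(x)=\int_0^xyJ_1(y)\,dy$, fact (B1) gives
$$B(\omega)=K(1-)\frac{J_1(\omega)}{\omega}+\omega^{-3}\int\{M(\omega)-M(t\omega)\}\,\mu(dt).\tag{7}$$
If $\mu=0$, we are done. Assume $\mu\ne0$.

We first show that the areas $A_k=\int_{j_{k-1}}^{j_k}y|J_1(y)|\,dy$, with $j_0=0$, increase strictly. Since $j_2>7$ and $J_0(j_2)>0.3$, fact (B3) gives
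$$A_1-A_2=M(j_2)=\mathcal I(j_2)-j_2J_0(j_2)<0 .$$
For $k\ge2$, put $Y(x)=x^{1/2}J_1(x^{3/4})$ and $x_k=j_k^{4/3}$. The arches of $Y$ have areas $4A_k/3$, and
$$Y''+GY=0,\qquad G(x)=\frac{9x^{3/2}-5}{16x^2}.$$
The function $G$ decreases strictly for $x^{3/2}>20/9$, and hence on $[x_1,\infty)$.

Let $Y_\pm(t)$ be $Y(x_k\pm t)$, with signs chosen so that both have the same positive slope at $t=0$. On $(0,x_k-x_{k-1})$, the Wronskian $Y_+'Y_--Y_+Y_-'$ has derivative
$$\{G(x_k-t)-G(x_k+t)\}\,Y_+Y_- .$$
Thus $Y_+/Y_-$ increases from 1 throughout that interval, and $A_{k+1}>A_k$.

It follows that $(-1)^{k-1}\{M(j_k)-M(y)\}>0$ for $0\le y<j_k$. By (7), $B(j_k)$ has sign $(-1)^{k-1}$. Also $B(0)>0$. Counted with multiplicity, $B$ therefore has an even number of zeros in $(0,j_1)$ and an odd number in each $(j_k,j_{k+1})$.

Select one zero from each $(j_k,j_{k+1})$, together with its negative. The function $B$ is even, real on the real axis and positive on the imaginary axis. Together with the parities just found, this shows that any further zero forces at least four further zeros. In that case the number $\mathfrak n(t)$ of zeros of modulus at most $t$ would satisfy $\mathfrak n(t)\ge2\#\{k\ge1:j_k\le t\}+2$ for large $t$. By (B2),
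$$\int_0^r\frac{\mathfrak n(t)}t\,dt\ge\frac{2r}\pi+\frac12\log r-C .$$
However, $K$ is a mixture of indicators of intervals $[0,t]$, $t\le1$, with finite mixing measure. Hence $|B(z)|\le C|z|^{-3/2}e^{|\operatorname{Im}z|}$. Jensen's formula then bounds the same integral above by $2r/\pi-\frac32\log r+C$, a contradiction. ∎

*Parts (a) and (b).* The law of the data determines $E(W\mid Z)$, and hence the left side of (3). Uniqueness of the planar Fourier transform identifies $H\in L^1(\omega\,d\omega)$. By (A2), the $z_k$ are the positive zeros of $B$ of odd order.

The function $B(\sqrt\zeta)$ is entire of order at most $1/2$. Hadamard's theorem (Boas 1954) therefore expresses it as a monomial times the product over its nonzero zeros. Lemma 1 now gives all the assertions for $\mathcal C$. The sign of $B(0)$ is the sign of $H$ near zero.

For $\beta\in\mathcal E$, (4), (B1) and (B2) give
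$$B(z)=c_*z^{-\alpha-3/2}\{\cos(\delta z-\alpha\pi/2-3\pi/4)+o(e^{\delta|\operatorname{Im}z|})\},\qquad c_*\ne0,\tag{8}$$
as $|z|\to\infty$ with $\operatorname{Re}z\ge0$. Outside small discs of fixed radius about its zeros, the cosine has modulus at least $ce^{\delta|\operatorname{Im}z|}$. By Rouché's theorem, each distant disc contains exactly one zero of $B$, and there are no other distant zeros in this half-plane. These zeros are real, by conjugate symmetry. Thus all but finitely many zeros are real and simple, and $z_k\sim\pi k/\delta$. This proves (a).

*Part (c).* We use the argument of Elbers and Ridder (1982) for mixed proportional hazards. Given $(W,Z)$, the variable $\eta$ is normal with mean $\bar\eta=E(\eta\mid W^\circ)$ and a constant variance $\varsigma^2$. Put $\Lambda_0(t)=\int_0^t\lambda_0$ and $Y=\bar\eta+\tilde\theta^TZ+\varsigma^2/2$. By (A3), the data determine
$$P(\tilde T\le t\mid W,Z)=F_\varsigma\{\Lambda_0(t)e^Y\},\qquad t\le\tau .$$
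Here $F_\varsigma(x)=1-E\exp(-xe^{\varsigma\epsilon-\varsigma^2/2})$ with $\epsilon$ standard normal, so $F_\varsigma(x)\sim x$ as $x\downarrow0$.

Consider two models with the same law, and mark the second by a dagger. Let $t$ decrease to $\inf\{t:\Lambda_0(t)>0\}$, which is the same in both. We find that $Y-Y^\dagger$ is almost surely constant. Since $\bar\eta-\bar\eta^\dagger$ is centered and independent of $Z$, it is zero. Taking covariances with $W^\circ(s)$ gives $Bg=B^\dagger g^\dagger$.

Since $Bg\ne0$, the normal variable $\bar\eta$ is nondegenerate, and $Y$ has a positive density on $\mathbb R$. Taking $t=\tau$ gives $F_\varsigma(x)=F_{\varsigma^\dagger}(c'x)$ for some $c'>0$ and all $x>0$. Uniqueness of Laplace transforms gives $\varsigma=\varsigma^\dagger$. Hence $\operatorname{Var}\eta=\operatorname{Var}\eta^\dagger$.

Under classical error, $\operatorname{Var}\eta=\int B\cdot Bg\,\omega\,d\omega>0$. By (b), $B^\dagger$ is a positive multiple of $B$. The two equalities above force this multiple to be 1. Then $f_X=g$ is identified as well, and $f_W$ is identified from the law of $W^\circ$. ∎

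### S3 Proof of Theorem 2

Call $F\in L^1(0,\infty)$ *invisible* if $\int_0^\infty F(\omega)J_0(s\omega)\,d\omega=0$ for $0\le s\le R$.

Given coefficient functions $\beta_0,\beta_1$ and positive spectra $g_0,g_1$, put
$$V=\int B_1^2g_1\,\omega\,d\omega,\qquad \sigma=V\Big/\int B_0^2g_0\,\omega\,d\omega .$$
Let $P_0$ and $P_1$ be the laws of one observation in the classical-error models with $(\beta,f_X)=(\sigma\beta_0,g_0/\sigma)$ and $(\beta_1,g_1)$. In both models take:

- the same $f_W\ge2\max(g_0/\sigma,g_1)$ and the same law of $Z$;
- zero means and $\theta=0$;
- $T^c=\tau$ and $\lambda_0=1/\tau$.

The rescaling by $\sigma$ leaves $B_0g_0$ unchanged and gives $\eta$ variance $V$ in both models.

**Lemma 2.** *If $\omega(B_1g_1-B_0g_0-F_1)$ is invisible, then*
$$\mathrm{KL}(P_1,P_0)\le\frac CV\int F_1^2f_W^{-1}\,\omega\,d\omega .$$
*In particular, $P_0=P_1$ if $F_1=0$.*

*Proof.* Denote the integral by $\varepsilon^2$. The process $W$ on $[0,R]$ has the same law in both models. Let $\bar\eta_j$ be the conditional mean of $\eta$ given this process in model $j$. It lies in the closed linear span of the process.

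For $Y=\sum_ka_kW(s_k)$ and $\psi(\omega)=\sum_ka_kJ_0(s_k\omega)$, with all $s_k\le R$,
$$|E\{(\bar\eta_1-\bar\eta_0)Y\}|=\Big|\int\psi F_1\,\omega\,d\omega\Big|\le\varepsilon(EY^2)^{1/2}.$$
Hence $E(\bar\eta_1-\bar\eta_0)^2\le\varepsilon^2$. The same Cauchy–Schwarz argument, with $f_W\ge2f_X$, gives $E\bar\eta_j^2\le V/2$.

The conditional variances $V-E\bar\eta_j^2$ thus lie in $[V/2,V]$ and differ by at most $2V^{1/2}\varepsilon$. The formula for the divergence between normal laws bounds the divergence between the two laws of $(\eta,W)$ by $C\varepsilon^2/V$. The data arise from $(\eta,W)$ through the same Markov kernel in both models. ∎

Put $\bar g(\omega)=(1+\omega)^{-a}$ and $w(\omega)=(1+|\omega|)^{-a-\alpha-1/2}$.

**Lemma 3.** *Let $R<\infty$ and $\Omega\subset(0,\infty)$. Suppose that*
$$\int_0^\infty|\Psi|\le C_\Omega\int_\Omega|\Psi|\tag{9}$$
*for every even $\Psi\in L^1(\mathbb R)$ whose Fourier transform is supported in $[-R-1,R+1]$. If $|F|\le\varepsilon w$, there is a function $F_\Omega$, zero outside $\Omega$, such that $F-F_\Omega$ is invisible and $|F_\Omega|\le CC_\Omega\varepsilon w$. The constant $C$ depends only on $a+\alpha$.*

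*Proof.* Convolve $w$ with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. The result $\tilde w$ lies between two positive multiples of $w$.

Let $\psi$ be a finite linear combination of functions $J_0(s\,\cdot)$ with $s\le R$. It is the Fourier transform of a finite measure on $[-R,R]$, so (9) applies to $\psi\tilde w$. Therefore
$$\Big|\int_0^\infty\psi F\Big|\le CC_\Omega\,\varepsilon\int_\Omega|\psi|\,w .$$
By the Hahn–Banach theorem, the functional $\psi\mapsto\int\psi F$ extends to $L^1(\Omega,w\,d\omega)$ with the same bound. The extension is represented by a bounded function $u$. Take $F_\Omega=uw$ on $\Omega$. ∎

*Part (a).* Almost everywhere, $\beta_j(s)=\int I(s<t)\,\mu_j(dt)$ for a finite positive measure $\mu_j$ on $(0,1]$. Thus
$$B_j(\omega)=\omega^{-1}\int\mathcal I(t\omega)\,\mu_j(dt).$$
By (B3), $B_j$ is positive and $\omega B_j(\omega)$ has a positive limit. So $B_1/B_0$ is bounded above and away from zero. Apply Lemma 2 with $g_1=\bar g$, $g_0=\bar gB_1/B_0$, $F_1=0$, and $f_W$ a large multiple of $\bar g$.

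*Part (b).* By (8), $\omega^{2\alpha+3}B_0B_1$ differs by $o(1)$ from a nonzero multiple of a product of two cosines with different frequencies. This product is almost periodic with mean zero. Hence, for small $c$, the set
$$\Omega=\{\omega\ge1:B_0(\omega)B_1(\omega)\ge c\,\omega^{-2\alpha-3}\}$$
has the property that $\Omega\cup(-\Omega)$ occupies at least a fixed fraction of every interval of some fixed length.

The Logvinenko–Sereda theorem (Kovrijkine 2001) states that such a set carries at least a fixed fraction of the $L^1$ norm of every integrable function with Fourier support in a given bounded interval. So (9) holds.

Apply Lemma 3 to $F=\omega\bar g(B_1-B_0)$. On $\Omega$, the functions $B_0$ and $B_1$ have the same sign, and $\omega\bar g|B_j|\ge cw$. Define
$$u_0=\Big(\frac{F_\Omega}{\omega\bar gB_0}\Big)_+,\qquad u_1=\Big(\frac{-F_\Omega}{\omega\bar gB_1}\Big)_+$$
on $\Omega$, and set both to zero elsewhere. They are bounded and nonnegative. With $g_j=\bar g(1+u_j)$, we get $\omega(B_1g_1-B_0g_0)=F-F_\Omega$, which is invisible. Apply Lemma 2 as in (a). ∎

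### S4 Proof of Theorem 3

For a fixed unit vector $\mathbf e$, define $\mathcal T_RF(\omega)=EF(|\omega\mathbf e+\xi/R|)$. This is planar convolution with the Schwartz density of $\xi/R$. Fourier inversion shows that, for $F\in L^1(\omega\,d\omega)$,
$$\int_0^R\chi(s/R)J_0(\omega s)\Big\{\int_0^\infty J_0(sy)F(y)\,y\,dy\Big\}s\,ds=\mathcal T_RF(\omega).\tag{10}$$
Define $U^\circ$ as $U$, with $W^\circ$ in place of $W$. By (3) and (10), $E(\Delta U^\circ)=\mathcal T_RH$.

Let $o_1,\dots,o_{p'}$, with $p'\le p$, be an orthonormal basis of the column space of the design matrix of $Z$. The residuals are orthogonal to that space, so
$$\hat H=\frac1n\sum_i\Delta_iU_i^\circ-\frac1n\sum_{j\le p'}\Big(\sum_io_{ji}\Delta_i\Big)\Big(\sum_io_{ji}U_i^\circ\Big).\tag{11}$$
Here $|\sum_io_{ji}\Delta_i|\le n^{1/2}$, and $\sum_io_{ji}U_i^\circ$ has the law of the Gaussian process $U^\circ$.

The standard deviation of $U^\circ(\omega)$ is at most $CR^2$. Thus (11) gives $E|\hat H(\omega)-\mathcal T_RH(\omega)|\le CR^2n^{-1/2}$. Also $\mathcal T_RH\to H$ in $L^1(\omega\,d\omega)$. So (5) converges in probability, uniformly over $\mathcal C_1$, to the same expression with $H$ in place of $\hat H$. By (A2) and Theorem 1(b), this limit has the unique maximizer $\beta/|\int\beta|$.

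For a member of $\mathcal C_1$, concavity gives $K(s)\ge K(0)(1-s/\delta)$, and hence $2\le K(0)\le6/\delta_-^2$. Apply Helly's selection theorem to the functions $u\mapsto K(\delta u)$ on $[0,1)$. It shows that $\mathcal C_1$ is compact in $L^1$ and that $\delta$ is continuous on it. The criteria are continuous on $\mathcal C_1$ by dominated convergence, since each $B$ has isolated zeros. Uniform convergence to a continuous function with a unique maximizer on a compact set gives the result. ∎

### S5 Proof of Theorem 4(a)

Fix a band $[N,2N]$ with $N\ge N_0$, where $N_0$ is large. On this band write $S_\vartheta=\operatorname{sgn}\cos\varphi_\vartheta$, and put
$$Q_N(\vartheta)=\int_N^{2N}S_\vartheta\,\mathcal T_RH\,\omega\,d\omega,\qquad \varepsilon_N=N^{-m}+R^{-1}.$$
Define
$$\rho(\vartheta,\tilde\vartheta)=\max\Big\{N|d-\tilde d|,\ \operatorname{dist}(t_0-\tilde t_0,2\pi\mathbb Z),\ \max_{j\ge1}|t_j-\tilde t_j|\Big\}.$$

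**Lemma 4.** *There is a parameter $\vartheta_*$ with first coordinate $\delta$ such that, on the band,*
$$\omega\,\mathcal T_RH(\omega)=A(\omega)\{\cos\varphi_{\vartheta_*}(\omega)+O(\varepsilon_N)\},\qquad A(\omega)\asymp N^{-\alpha-a-1/2}.$$

*Proof.* By (4), (B1) and (B2),
$$B(\omega)=\omega^{-\alpha-3/2}\big[\operatorname{Re}\{e^{i\delta\omega}P(1/\omega)\}+O(\omega^{-m})\big].$$
Here $P$ is a complex polynomial of degree less than $\ell$, with bounded coefficients and $|P(0)|\ge c$. Expanding $\arg P$ at zero to order $\ell-1$ gives
$$B(\omega)=\omega^{-\alpha-3/2}|P(1/\omega)|\{\cos\varphi_{\vartheta_*}(\omega)+O(N^{-m})\}.$$
For $j\ge1$ the coordinate $t_j$ of $\vartheta_*$ is $O(N^{-j})$, so $\vartheta_*$ is admissible when $N_0$ is large.

The same facts give $|B'(y)|\le C(1+y)^{-\alpha-3/2}$. If $|y-\omega|\le|\xi|$, the ratio $(1+y)/(1+\omega)$ lies between $(1+|\xi|)^{-1}$ and $1+|\xi|$. All moments of $\xi$ are finite. On the band, (A5) therefore gives
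$$\mathcal T_Rg\asymp N^{-a},\qquad \mathcal T_Rf_W\le CN^{-b},\qquad |\mathcal T_R(Bg)-B\,\mathcal T_Rg|\le CR^{-1}N^{-\alpha-a-3/2}.\tag{12}$$
Since $L^{-1}\le\kappa\le1$, the lemma follows. ∎

**Lemma 5.** *For all parameters $\vartheta,\tilde\vartheta$ and all $x>0$,*
$$|\{\omega\in[N,2N]:|\cos\varphi_\vartheta(\omega)|\le x\}|\le CNx.\tag{13}$$
*With $\rho=\rho(\vartheta,\tilde\vartheta)$, the set $\mathcal D=\{S_\vartheta\ne S_{\tilde\vartheta}\}$ satisfies*
$$cN\min(\rho,1)\le|\mathcal D|\le CN\rho.\tag{14}$$

*Proof.* For large $N_0$, the derivative of each phase lies in $[1/(2L),2]$. This gives (13). On $\mathcal D$ we have $|\cos\varphi_\vartheta|\le|\cos\varphi_\vartheta-\cos\varphi_{\tilde\vartheta}|\le C\rho$, which gives the upper bound in (14).

For the lower bound, choose representatives with $|t_0-\tilde t_0|\le\pi$, and put
$$u(x)=\varphi_\vartheta(Nx)-\varphi_{\tilde\vartheta}(Nx)=N(d-\tilde d)x+\sum_j(t_j-\tilde t_j)x^{-j},\qquad 1\le x\le2 .$$

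First let $\rho>D_0$, where $D_0$ is a large constant. Then $|u'|\ge\rho/2$ and $|u''|\le C$. The product formula for cosines and integration by parts give
$$\int_N^{2N}\cos\varphi_\vartheta\cos\varphi_{\tilde\vartheta}\,d\omega=O(N/\rho+1).$$
By (13), the integral of the absolute value of this product is at least $cN$. The two integrals differ by at most $2|\mathcal D|$. So $|\mathcal D|\ge cN$ when $D_0$ and $N_0$ are large.

Now let $\rho\le D_0$. Then
$$\int_1^2\operatorname{dist}\{u(x),2\pi\mathbb Z\}\,dx\ge c\rho .$$
For small $\rho$ this follows from equivalence of norms in finite dimensions. For the remaining $\rho$ it follows by compactness, because the integral vanishes only when $u=0$.

Divide the band into intervals on which $\varphi_{\tilde\vartheta}$ increases by $2\pi$, leaving one remainder of bounded length. On each full interval $I$, the phase difference varies by $O(\rho/N)$. For a constant $u_0$, the set of $y$ in a period with $\cos y\cos(y+u_0)<0$ has measure $2\operatorname{dist}(u_0,2\pi\mathbb Z)$. Hence
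$$|\mathcal D\cap I|\ge c\int_I\operatorname{dist}\{u(\omega/N),2\pi\mathbb Z\}\,d\omega-C\rho/N .$$
Summing gives $|\mathcal D|\ge cN\rho-C\rho$, which suffices for large $N_0$. ∎

**Lemma 6.** *There is a constant $C_1$ such that, for every $D_1\ge1$ and every $x$ with $C_1\varepsilon_N\le x\le1$,*
$$P\big\{\hat Q_N(\vartheta)\ge\hat Q_N(\vartheta_*)\text{ for some }\vartheta\text{ with }x<\rho(\vartheta,\vartheta_*)\le D_1\big\}\le C(D_1)\Big(\frac{N^q}{nx^3}\Big)^{1/2}.$$

*Proof.* Let $\mathcal D=\{S_\vartheta\ne S_{\vartheta_*}\}$ and $\rho=\rho(\vartheta,\vartheta_*)$. By (13), $\int_{\mathcal D}|\cos\varphi_{\vartheta_*}|\ge c|\mathcal D|^2/N$. Lemma 4 then gives
$$Q_N(\vartheta_*)-Q_N(\vartheta)\ge N^{-\alpha-a-1/2}\,|\mathcal D|\,\big(c|\mathcal D|/N-C\varepsilon_N\big).$$
By (14), if $\min(\rho,1)\ge C_1\varepsilon_N$ with $C_1$ large, then
$$Q_N(\vartheta_*)-Q_N(\vartheta)\ge cN^{1/2-\alpha-a}\min(\rho,1)^2.\tag{15}$$

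Let $S$ be bounded and supported on the band. By (10), Jensen's inequality, the symmetry of $\mathcal T_R$ and (12),
$$\operatorname{Var}\int SU^\circ\omega\,d\omega=\int(\mathcal T_RS)^2f_W\,\omega\,d\omega\le\int S^2\,\mathcal T_Rf_W\,\omega\,d\omega\le CN^{1-b}\int S^2\,d\omega .$$
By (14), the Gaussian process $\vartheta\mapsto\int S_\vartheta U^\circ\omega\,d\omega$ thus has increments with variance at most $CN^{2-b}\rho(\vartheta,\tilde\vartheta)$. Multiplying by $\Delta\in\{0,1\}$ and centering leaves these increments sub-Gaussian on the same scale.

A $\rho$-ball of radius $y$ is covered by $(Cy/y')^{\ell+1}$ balls of radius $y'\le y$. Apply Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8) to the centered first term of (11), and to each Gaussian factor in its second term. This yields
$$E\sup_{\rho(\vartheta,\vartheta_*)\le y}\big|(\hat Q_N-Q_N)(\vartheta)-(\hat Q_N-Q_N)(\vartheta_*)\big|\le C(N^{2-b}y/n)^{1/2}.$$
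By (15) and Markov's inequality, the shell $y<\rho\le2y$ with $y\ge x$ contributes probability at most
$$C(N^q/n)^{1/2}\,y^{1/2}/\min(y,1)^2 .$$
Sum over $y=2^ix\le D_1$, $i\ge0$. ∎

*Completion of the proof.* Choose $N_0$ and $R_0$ so large that $C_1(N_0^{-m}+R_0^{-1})\le1$, and put $D_1=\max(4,N_0)$. From now on $N=N_{k^*}$. Say that stage $k$ *fails* if $|\hat d_k-\delta|>1/N_k$.

If no earlier stage has failed, then $\delta\in I_k$, and every candidate at stage $k$ is within distance $D_1$ of that stage's $\vartheta_*$. Lemma 6 is uniform over all such candidates, so the randomness of $I_k$ does not matter. With $x=1$, it shows that the first failure occurs at stage $k$ with probability at most $C(N_k^q/n)^{1/2}$.

On that event $|\hat\delta-\delta|\le C/N_k$, because the later steps sum to at most $2/N_k$. Since $q>2$ and $N^q\le n$, failures contribute at most
$$C\sum_{k\le k^*}N_k^{-1}(N_k^q/n)^{1/2}\le CN^{-1}(N^q/n)^{1/3}$$
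to the risk. If no stage fails, then $N|\hat\delta-\delta|\le1$, and Lemma 6 at the last stage gives
$$E\big\{N|\hat\delta-\delta|;\ \text{no failure}\big\}\le C_1\varepsilon_N+\int_0^1\min\Big\{1,\,C\Big(\frac{N^q}{nx^3}\Big)^{1/2}\Big\}dx\le C\{\varepsilon_N+(N^q/n)^{1/3}\}.$$
This proves (6). ∎

### S6 Proof of Theorem 4(b)

The upper bound was derived from (6) in Section 3.5. For the lower bound, put
$$N=(n/R_n^3)^{1/q},\qquad h=\frac{c_1}{R_nN}=c_1(nR_n^{q-3})^{-1/q},$$
where $c_1$ is a small constant. Then $N\ge n^{1/(3m+q)}\to\infty$ and $h^3N^{3-q}=c_1^3/n$. We construct two models in $\mathcal P$ with buffer distances $1/2$ and $1/2+h$, and with $\mathrm{KL}(P_1,P_0)\le C/n$.

*Common construction.* Take $\beta_0=\phi_{\alpha,1/2}$. Let $\mathcal Z$ consist of zero and the positive zeros of $B_0$. By (B1) and (B2), this set is uniformly separated, and
$$\omega\bar g(\omega)|B_0(\omega)|\ge c\,w(\omega)\operatorname{dist}(\omega,\mathcal Z).\tag{16}$$
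In Lemma 2 we will take $g_1=\bar g$, $g_0=\bar g(1+u)$ with $|u|\le1/2$, and $f_W=6(1+\omega)^{-b}$.

Write $D=B_1-B_0$. Suppose that
$$|D(\omega)|\le C(1+\omega)^{-\alpha-3/2}\gamma(\omega)\tag{17}$$
for a nondecreasing function $\gamma$. Let $\mathcal B=\{\omega>0:|D|\ge|B_0|/4\}$. By (16), $|\mathcal B\cap[k-1,k]|\le C\gamma(k)$ for $k\ge1$. Hence
$$\int_{\mathcal B\cap[k-1,k]}(\bar gD)^2f_W^{-1}\,\omega\,d\omega\le Ck^{-q-1}\gamma(k)^3.\tag{18}$$

It is convenient to index truncated powers by $v=t^2/2$. Write $\phi^v_\nu=\phi_{\nu,\sqrt{2v}}$, and let $\Phi^v$ be the transform of $\phi^v_\alpha$. Put $v_0=1/8$ and $v_1=(1/2+h)^2/2$, so that $0<v_1-v_0\le h$. For $v$ near $v_0$, (B1) and (B2) give
$$|\partial_v^k\Phi^v(\omega)|\le C_k(1+\omega)^{k-\alpha-3/2}.\tag{19}$$

*Case 1: $R\ge n^{m/(3m+q)}$.* Here $h=c_1N^{-m-1}$. Fix an integer $k_0>q/3$. Choose a smooth function $\zeta$ supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,k_0-1$. Define
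$$\beta_1=\phi_\alpha^{v_1}-\int\zeta(y)\big\{\phi_\alpha^{v_1-y/N}-\phi_\alpha^{v_0-y/N}\big\}\,dy .$$
Then
$$D=\int_{v_0}^{v_1}\Big\{\partial_v\Phi^v-\int\zeta(y)\,\partial_v\Phi^{v-y/N}\,dy\Big\}dv .$$
Taylor's formula and (19) give (17) with
$$\gamma(\omega)=h(1+\omega)\min\{1,(1+\omega)/N\}^{k_0}.$$

To check that $\beta_1\in\mathcal E(\alpha,m,L)$, let $\zeta_m$ be the Riemann–Liouville derivative of $\zeta$ of order $m$. It is smooth, vanishes on $(-\infty,1]$, and satisfies
$$\zeta(y)=\frac1{\Gamma(m)}\int_{-\infty}^y(y-x)^{m-1}\zeta_m(x)\,dx,\qquad \zeta_m'(y)=O(y^{-m-2})\quad(y\to\infty).$$
The beta integral gives
$$\beta_1=\phi_\alpha^{v_1}-\int_0^{v_1}\phi^v_{\alpha+m}\,N^{m+1}\big[\zeta_m\{N(v_1-v)\}-\zeta_m\{N(v_0-v)\}\big]\,dv .$$
The mixing measure has total variation at most $hN^{m+1}\|\zeta_m'\|_1=c_1\|\zeta_m'\|_1$. This is at most 1 for small $c_1$, so (4) holds with $\delta=1/2+h$.

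Take $u=D/B_0$ outside $\mathcal B$ and $u=0$ on $\mathcal B$. Then $B_1g_1-B_0g_0=\bar gDI_{\mathcal B}$, and we call this function $F_1$. By (18),
$$\int F_1^2f_W^{-1}\omega\,d\omega\le Ch^3\sum_{k\ge1}k^{2-q}\min(1,k/N)^{3k_0}\le Ch^3N^{3-q}\le C/n .$$

*Case 2: $R<n^{m/(3m+q)}$.* Here $hN=c_1/R$. Take $\beta_1=\phi_\alpha^{v_1}$. By (19), inequality (17) holds with $\gamma(\omega)=h(1+\omega)$.

Let $\Omega=\{\omega>0:\operatorname{dist}(\omega,\mathcal Z)\ge c_2/R\}$. We claim that (9) holds with $C_\Omega=2$ when $c_2$ is small. Place disjoint intervals $I_z$ of a fixed length $d_0$ around the points $z\in\mathcal Z\cup(-\mathcal Z)$. For $\Psi$ as in Lemma 3,
$$\sum_z\sup_{I_z}|\Psi|\le d_0^{-1}\|\Psi\|_1+\|\Psi'\|_1\le(d_0^{-1}+R+1)\|\Psi\|_1 .$$
The last step is Bernstein's inequality in $L^1$ (Boas 1954). The $c_2/R$-neighborhoods of these points therefore carry at most half of $\|\Psi\|_1$, which proves the claim.

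The function $F=\omega\bar gD\,I(\omega\le N)$ satisfies $|F|\le ChNw$. Let $F_\Omega$ be given by Lemma 3, and define
$$u=\frac{F_\Omega}{\omega\bar gB_0}\,I_\Omega+\frac D{B_0}\,I(\omega>N,\ \omega\notin\mathcal B).$$
By (16), the first term has modulus at most $ChNR=Cc_1$, which is at most $1/4$ for small $c_1$. The second term also has modulus at most $1/4$.

With $F_1=\bar gD\,I(\omega>N,\ \omega\in\mathcal B)$, we have
$$\omega(B_1g_1-B_0g_0-F_1)=F-F_\Omega ,$$
which is invisible. By (18) and $q>3$,
$$\int F_1^2f_W^{-1}\omega\,d\omega\le Ch^3\sum_{k\ge N}k^{2-q}\le Ch^3N^{3-q}\le C/n .$$

*Conclusion.* In both cases $\sup|D|\le Ch\to0$, so $V\to\int B_0^2\bar g\,\omega\,d\omega>0$. Since $|u|\le1/2$, we have $\sigma\in[1/2,3]$ for large $n$. Hence $\bar g/6\le g_0/\sigma\le3\bar g$, and $f_W\ge2\max(g_0/\sigma,g_1)$.

In both models $\kappa=E\exp(\eta-e^\eta)$ with $\eta\sim N(0,V)$. This is bounded below by a positive constant depending only on $\alpha$ and $a$. Both models therefore belong to $\mathcal P$ when $L$ is large enough.

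Lemma 2 gives $\mathrm{KL}(P_1^{\otimes n},P_0^{\otimes n})\le C$. Every test between the two models then has maximal error probability at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). Their buffer distances differ by $h$, so every estimator has maximal risk at least $e^{-C}h/8$. ∎
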